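# On the Write Cost of Partial State Backup under Approximate Fault Tolerance

Claude

*Autonomous unpublished manuscript*

## Abstract

Approximate fault tolerance lets a stream processor keep a stale backup, provided that the backup stays within a divergence threshold of the live state. With partial state backup, as offered by AF-Stream, the processor pays only for the entries that it rewrites. We determine how few writes an online policy can achieve, relative to the best offline schedule with threshold $\theta$, on a state of $d$ real entries with $d$ large. If the policy may use threshold $(1+\varepsilon)\theta$, the optimal deterministic competitive ratio is $\Theta(\varepsilon^{-2}\log d)$ under the Manhattan divergence (for $d^{-0.45}\le\varepsilon\le1$) and $\Theta(\varepsilon^{-1}\log d)$ under the Euclidean divergence (for $d^{-0.9}\le\varepsilon\le1$). If it may use threshold $C\theta$ with $2\le C\le d^{1/5}$, the ratio is $\Theta(\log d/\log C)$ under both, with or without randomization. The lower bounds hold even if each item changes one entry by an arbitrarily small amount and the offline schedule can only copy current values. The matching policies optimize writes, not computation.

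## 1 Introduction

A stream operator keeps its state in volatile memory and protects it with backups. AF-Stream, the system of Cheng, Huang, and Lee [4], postpones a backup until the state has drifted from it by more than a threshold, which bounds the damage of a failure. Since states are large, AF-Stream also lets a backup consist of a few (index, value) pairs. Its built-in vectors measure drift by the Manhattan distance, the Euclidean distance, or the maximum difference.

Which pairs to write is left to the programmer, and the analysis in [4] bounds errors but not writes. Under the maximum difference, the entries are independent. Under the other two divergences, all entries share one error budget, and a policy must guess which stale entries are worth refreshing, and with what values. Competitive results for online tracking charge one unit for sending a whole vector [11]. Those for chasing problems charge for the distance moved [2]. Neither captures a cost per entry.

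We ask how far partial state backup can be improved, and give tight answers. The *slack* of a policy is the factor by which its threshold exceeds that of the offline benchmark.

| Divergence | Slack $1+\varepsilon$, deterministic | Slack $C$, deterministic or randomized |
|---|---|---|
| Manhattan | $\Theta(\varepsilon^{-2}\log d)$ for $d^{-0.45}\le\varepsilon\le1$ | $\Theta(\log d/\log C)$ for $2\le C\le d^{1/5}$ |
| Euclidean | $\Theta(\varepsilon^{-1}\log d)$ for $d^{-0.9}\le\varepsilon\le1$ | $\Theta(\log d/\log C)$ for $2\le C\le d^{1/5}$ |

*Table 1: Optimal competitive ratios for large $d$.*

We make four contributions.

First, we show that two natural rules are far from optimal at any constant slack. Writing all changed entries has ratio $\Omega(d)$. Writing the most divergent entry first has no finite ratio once $d$ is large (§2.2).

Second, we prove the deterministic lower bounds for small slack (§3.1). The losses in $\varepsilon$ and $d$ multiply, and the exponent of $\varepsilon$ depends on the divergence.

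Third, we prove that randomization cannot remove the logarithm, even for counters that only increase (§3.2).

Finally, we give deterministic policies that match all these bounds (§4). The Manhattan upper bounds extend to every norm that ignores the signs of entries. In the ranges of Table 1, the Manhattan divergence is thus the hardest such norm, up to constants.

## 2 Partial State Backup

### 2.1 Model

**States and backups.** The state after the $t$-th item is $s_t\in\mathbb R^d$. An item may change the state arbitrarily or not at all. After seeing $s_t$, an online *policy* chooses a backup $b_t\in\mathbb R^d$, and pays one *write* for each entry in which $b_t$ differs from $b_{t-1}$. Initially $b_0=s_0$, which we take to be $0$. When the time is clear, $s_i$ and $b_i$ denote the current $i$-th entries.

A failure may follow any item, and recovery restores the stored entries verbatim. The error of a failure is therefore $\|s_t-b_t\|$, where $\|\cdot\|$ is the divergence. The Manhattan and Euclidean divergences are $\|\cdot\|_p$ for $p=1$ and $p=2$. A policy has *slack* $C$ if $\|s_t-b_t\|\le C\theta$ always holds.

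**Benchmark.** Let $\mathrm{OPT}$ be the least number of writes of any schedule $u_0=0,u_1,\dots$ with $\|s_t-u_t\|\le\theta$ for all $t$. A policy has *ratio* $\rho$ if, on every fixed stream, its expected number of writes is at most $\rho\cdot\mathrm{OPT}+a$, where $a$ does not depend on the stream. Rescaling shows that the optimal ratio does not depend on $\theta$.

**Restricted instances.** AF-Stream assumes that a single item has limited effect, and its built-in operators save current values. Accordingly, a stream is *$\alpha$-fine* if each item changes at most one entry, by at most $\alpha$. A schedule is *copying* if each write stores the current value of its entry. Our lower bounds hold for fine streams and copying benchmarks, while the policy may write any values. Our upper bounds need neither restriction.

Under the maximum difference, both $\mathrm{OPT}$ and the constraint split over entries. The ratio is then that of the scalar problem, so we do not consider it further.

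### 2.2 Motivation

We examine two rules, with $\theta=1$ and $p\in\{1,2\}$. Both act when the divergence exceeds $C$.

**Writing all changed entries.** In period $\tau=1,2,\dots$, increase each of the entries $2,\dots,d$ by $2^{-\tau}/(2d)$. Then increase entry 1 in $\lceil4C\rceil$ steps of $1/2$. The rule makes at least $d-1$ writes per period. A schedule that only copies entry 1, after each of its steps, has error at most $1/2$. The ratio is thus at least $(d-1)/\lceil4C\rceil$.

**Writing the most divergent entry first.** This rule copies entries in decreasing order of deviation until the threshold is met, in the spirit of prioritized checkpoints [9]. Let $d\ge(2C)^p$ and $x=Cd^{-1/p}\le1/2$. Raise entries $2,\dots,d$ to $x$, which triggers no write. Then alternate entry 1 between $2x$ and $0$. The rule rewrites entry 1 after every alternation. A schedule that copies entries $2,\dots,d$ once never needs another write.

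## 3 Limits of Online Backup

### 3.1 Small Slack

**Theorem 1.** *There are constants $c>0$ and $d_0$ with the following property. Let $p\in\{1,2\}$, $d\ge d_0$, and $0<\varepsilon\le1$ with $\varepsilon^{-2/p}\le d^{0.9}$. Under the divergence $\|\cdot\|_p$, every deterministic policy with slack $1+\varepsilon$ has ratio at least $c\,\varepsilon^{-2/p}\log d$. For every $\alpha>0$, this holds on $\alpha$-fine streams against a copying benchmark.*

**Proof.** See Appendix A.

**Remarks.** The construction hides each offline value as the endpoint of a random walk with step size $r/k$. The scale $r$ halves about every $k^2$ steps. Whenever the policy writes a value near the walk, the walk takes a step. The state is placed at distance $Ar$ from the walk, on the side away from the policy's value. The policy's error in that entry then exceeds $Ar$ by at least $r/(2k)$.

Under the Manhattan divergence, the remaining fluctuation of the walk costs the offline schedule nothing in expectation. A constant $A$ suffices, and $\varepsilon\approx1/k$. Under the Euclidean divergence, the offline schedule pays the variance of the walk. This forces $A\approx k$ and $\varepsilon\approx1/k^2$. In both cases one offline write lasts for $\Omega(\log d)$ scales.

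A policy that must meet the threshold exactly has slack $1+\varepsilon$ for every $\varepsilon$. If it is deterministic, its ratio is therefore $\Omega(d^{0.9}\log d)$.

### 3.2 Randomized Policies

**Theorem 2.** *Let $p\in\{1,2\}$, $C\ge1$, and $L=\lceil32C\rceil$. Suppose that $m=\lfloor\log d/(p\log L)\rfloor\ge2$. Under $\|\cdot\|_p$, every randomized policy with slack $C$ has ratio at least $m/8$. This holds in each of two settings:*

*(a) for a suitable $\theta$, on streams whose items add 1 to one entry or change nothing;*

*(b) for every $\theta,\alpha>0$, on $\alpha$-fine streams against a copying benchmark.*

**Proof.** See Appendix B.

**Remarks.** Setting (a) is that of word counts. There the benchmark writes values that the counters have yet to reach. For large $d$ and $2\le C\le d^{1/5}$, the bound is $\Omega(\log d/\log C)$.

## 4 Policy Design

### 4.1 Design Assumptions

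A norm is *absolute* if flipping the signs of entries does not change it. We assume an absolute divergence, and rescale so that $\theta=1$ and every coordinate unit vector has norm 1. Then $\|x\|_\infty\le\|x\|\le\|x\|_1$.

We use an exponent $p$, where $p=1$ is allowed for every absolute norm and $p=2$ only for the Euclidean norm. For any $s$ and $b$, there are weights $w_i\ge0$ such that

$$\sum_i w_i|s_i-b_i|^p\ge\|s-b\|^p,\qquad \sum_i w_i|x_i|^p\le\|x\|^p\quad\text{for all }x. \tag{1}$$

For $p=2$, take $w_i=1$. For $p=1$, take the absolute values of the coefficients of a subgradient of the norm at $s-b$.

### 4.2 Accounts

Both policies charge violations of the threshold to individual entries. Each entry $i$ has an open *account*, which is a function $\ell_i:\mathbb R\to[0,\infty)$ that starts at zero. After each item, a policy with slack $C$ repeats the following while $\|s-b\|>C$:

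1. Choose weights that satisfy (1).
2. In a virtual continuous time, increase every $\ell_i(x)$ at rate $w_i|x-s_i|^p$, until some account meets its *closing condition*.
3. Close each such account, possibly rewrite its entry, and open a new account for that entry.

An account closes at the latest when $\ell_i(b_i)=1$, so each pass ends. The number $W$ of closed accounts bounds the number of writes. Our analysis bounds $W$ at every moment of the execution, so the loop also terminates.

### 4.3 Small Slack

Let $C=1+\varepsilon$ with $0<\varepsilon\le1$, and set

$$\eta=\varepsilon/4,\qquad\lambda=1+\eta,\qquad\kappa=\eta^{2/p}/4,\qquad\gamma=\kappa/4.$$

Note that $\lambda^3\le1+\varepsilon$. We call $b\in\mathbb R$ *safe* for a distribution $\pi$ if

$$|b-y|^p\le\lambda^p\,\mathbb E_{U\sim\pi}|U-y|^p\quad\text{for all }y\in\mathbb R.$$

The next lemma supplies a value that remains safe while $\pi$ changes. We write $\mathrm{KL}$ for relative entropy in nats.

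**Lemma 1.** *For every finitely supported distribution $\pi$ on $\mathbb R$, some $b$ is safe for all $\pi'$ with $\mathrm{KL}(\pi'\|\pi)\le\kappa$.*

Each entry keeps a distribution $\pi$ on the grid $(\eta/d)\mathbb Z$, and its backup $b$ is a value given by Lemma 1. Initially $\pi$ is the point mass at $0$, and $b=0$. For the entry's open account $\ell$, define

$$\pi^\ell(x)\ \propto\ \pi(x)\exp\!\big(-\lambda^{2p}\ell(x)\big).$$

The account closes as soon as $\mathrm{KL}(\pi^\ell\|\pi)=\kappa$ or $\ell(b)=1$. The entry then replaces $\pi$ by $(1-\gamma)\pi^\ell+\gamma\nu$, where $\nu$ is uniform on the grid points within distance 2 of the entry's current state. It rewrites $b$ using Lemma 1.

**Theorem 3.** *This deterministic policy has slack $1+\varepsilon$ and makes $O(\varepsilon^{-2/p}\log(2d/\varepsilon))\cdot\mathrm{OPT}$ writes. Here $p=1$ for every absolute norm, and $p=2$ for the Euclidean norm.*

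**Proof.** See Appendix C, which also proves Lemma 1.

### 4.4 Large Slack

Let $C\ge769$ and use $p=1$. Set $L=(C-1)/256\ge3$, $J=1+\lceil\log_Ld\rceil$, and $r_j=L^j/d$. Each entry keeps a level $j\in\{0,\dots,J\}$, initially $0$. An account closes when $\ell(b)=1$. The entry then computes a minimizer $y$ of $\ell$, which is a weighted median of its charged states, and makes one of two moves:

- **Up.** If $j<J$ and $|y-b|>2r_j$, it increases $j$ by one.
- **Down.** Otherwise, it writes $b=y$ and replaces $j$ by $\max\{j-1,0\}$.

**Theorem 4.** *For every absolute norm and every $C\ge2$, some deterministic policy with slack $C$ makes $O(1+\log d/\log C)\cdot\mathrm{OPT}$ writes.*

**Proof.** See Appendix D.

**Remarks.** Theorems 1–4 give Table 1. Neither upper bound has an additive term. Since recovery makes the state equal to the backup, a policy can restart after each failure. Its guarantee then applies to each failure-free period, with that period's threshold. We make no claim about the running time or memory of the policy in §4.3.

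## 5 Related Work

**Approximate fault tolerance.** AF-Stream [4] bounds the error caused by failures. Qiao et al. [9] bound the extra training iterations caused by inexact recovery, and heuristically save the parameters that changed most. Neither compares its writes with those of an optimal schedule.

**Online tracking.** Yi and Zhang [11] introduced competitive tracking within a fixed error, in the model where one message carries an entire vector. For $d=1$ that model agrees with ours. Bienkowski and Schmid [3] track a scalar whose error is a penalty added to the cost. Usami [10] studies penalized tracking with resets to the current observation, and uses a prefix to make the offline choice a legal reset. Our sweeps serve the same purpose. The nested scales in Theorem 2 follow an idea used in [3] and in online facility location [7]. We stagger the scales across entries to enforce a joint hard constraint.

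**Buffer scheduling.** With unit increments and the Manhattan divergence, and with both sides restricted to copying, partial backup is essentially buffer scheduling for block devices. Adamaszek et al. [1] proved a tight randomized ratio of $\Theta(\log\log\theta)$ for that problem. Its input has no decrements, and it has no choice of the value written.

**Chasing and switching.** Bhattacharya et al. [2] chase fractional packing-covering constraints with ratio $O(\varepsilon^{-1}\log(d/\varepsilon))$, using information projections. Replacing each backup entry by a distribution on a grid turns the Manhattan problem into such an instance. Theorem 1 shows that committing deterministically to actual values costs a further factor of order $1/\varepsilon$. Chen et al. [5] show that $K$ switches give regret $\Theta(T/\sqrt K)$ over $T$ rounds of online convex optimization. Their adversary also places losses on the side opposite the player. Their bound concerns total loss, whereas our benchmark must be feasible after every item.

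**Algorithmic ingredients.** The mixing step in §4.3 is the fixed-share update of Herbster and Warmuth [8]. The moves in §4.4 adapt backtracking in noisy binary search [6]. Accounts are a form of the primal-dual charging familiar from caching.

## 6 Conclusions

Partial state backup can come within a factor $O(\log d)$ of the offline optimum at any constant slack above 1. Under the Manhattan and Euclidean divergences, no policy can do asymptotically better. As the slack approaches 1, the two divergences separate: deterministic policies lose a further $\varepsilon^{-2}$ under the first and $\varepsilon^{-1}$ under the second. We have not optimized constants. The dependence on small $\varepsilon$ for randomized policies remains open.

## Appendix A: Proof of Theorem 1

Let $k=\lfloor\varepsilon^{-1/p}/14\rfloor$. If $k=0$, then $\varepsilon$ is bounded below by a constant, and Theorem 2(b) with $C=2$ applies. Assume $k\ge1$, and set

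$$(A,\mu,g)=\begin{cases}(3,\ 3,\ 1/(4k))&\text{if }p=1,\\(18k,\ A^2+9,\ 3)&\text{if }p=2,\end{cases}$$

$$R=10^5k^2\ln d,\qquad n=d^2,\qquad m=\tfrac1p\log_2(d/R),\qquad\theta^p=(\mu+g)R.$$

By rescaling, it suffices to treat this $\theta$. Since $k^2\le d^{0.9}$, for large $d$ we have $m=\Omega(\log d)$, $m\ge6$, and $k^2m\le d$. Direct substitution gives

$$g\ge A^{p-1}/(6k),\qquad\max\{\mu,(A+4)^p\}\le gR/4. \tag{2}$$

We also have

$$\big(A+\tfrac1{2k}\big)^p>(1+\varepsilon)^p(\mu+g). \tag{3}$$

For $p=1$, the left side divided by $\mu+g$ equals $1+1/(12k+1)$, and $\varepsilon\le1/(14k)$. For $p=2$, this quotient exceeds $(A^2+18)/(A^2+12)\ge1+1/(56k^2)$, while $(1+\varepsilon)^2\le1+3\varepsilon\le1+3/(196k^2)$.

**Walks.** A walk has a position $M$, a scale $r$, and a counter $z$, initially $(0,1,0)$. It has a private tape of $n$ independent fair signs. A *step* reads the next sign $\xi$, adds $\xi r/k$ to $M$, and adds $\xi$ to $z$. If now $|z|=k$, the walk *completes a level*: it resets $z$ to $0$ and halves $r$.

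The walk's *target* is the position that it would reach after reading its whole tape. All positions lie in $[-2,2]$, and the set $\mathcal U$ of possible targets is finite. At any time, the target is within $3r$ of $M$: the current level moves $M$ by less than $2r$, and all later levels move it by at most $r$ in total.

**The stream.** We construct a block of $n$ rounds that starts at $s=0$, from an arbitrary configuration of the policy. Initially each entry is *idle*, meaning that it has no walk and $M_i=r_i=0$. All movements of the state are made through $\alpha$-fine items.

Let $b$ be the policy's backup at the start of a round. The round first selects an entry $i$.

- **Renewal round.** If $\sum_jr_j^p<R$, select the first entry with the smallest scale. Give it a new walk with a fresh tape, and sweep $s_i$ through all values of $\mathcal U$ in increasing order.
- **Ordinary round.** Otherwise, select the first entry with $|s_i-b_i|<(A+\frac1{2k})r_i$. One exists, since otherwise (3) gives $\|s-b\|_p>(1+\varepsilon)\theta$.

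In both cases, if $|M_i-b_i|<r_i/(2k)$, the walk takes one step. Now $|M_i-b_i|\ge r_i/(2k)$. The round ends by moving $s_i$ to $M_i+Ar_i\,\mathrm{sign}(M_i-b_i)$, so that

$$|s_i-b_i|\ge\big(A+\tfrac1{2k}\big)r_i \tag{4}$$

for the value $b_i$ from the start of the round. After round $n$, we return the entries to $0$, one at a time.

Note that $\sum_ir_i^p\le R+1$ always holds, and $|s_i-M_i|=Ar_i$ for every $i$ at the end of each round.

**The offline schedule.** The schedule starts at $0$. It copies entry $i$ when a sweep reaches the target of the new walk, and again when the entry returns to $0$. If there are $Y$ renewal rounds, it makes at most $Y+d$ writes.

It remains to (i) count the policy's writes, (ii) bound $Y$, and (iii) show that the schedule is feasible.

(i) An ordinary round never selects an idle entry. By (4), if it selects entry $i$, then $b_i$ has changed since the start of the previous round that selected $i$. For a fixed entry these time intervals are disjoint. The policy thus makes at least $n-Y$ writes.

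(ii) Let $X$ be the number of levels completed by all walks. Consider $k^2X+\sum z^2$, where the sum includes discarded walks. Each step increases this quantity by 1 in conditional expectation, and there are at most $n$ steps. Hence $\mathbb E X\le n/k^2$, and $X\le2n/k^2$ with probability at least $1/2$.

A renewal selects an entry with $r_i^p<R/d$. That entry is idle, or its walk has completed at least $m$ levels. Therefore $Y\le d+X/m$.

(iii) Fix a round and condition on all signs read by its end. They determine the stream so far and the policy's actions, because the sweeps do not depend on the tapes. The unread signs remain independent and fair. Let $u_i$ be the current offline values. The differences $u_i-M_i$ are then independent, have mean zero, and are at most $3r_i$ in absolute value.

For $p=1$, since $A=3$, we have $|s_i-u_i|=Ar_i\pm(u_i-M_i)$ with a known sign. Its mean is $3r_i$. For $p=2$, the mean of $(s_i-u_i)^2$ is at most $(A^2+9)r_i^2$. In both cases, $|s_i-u_i|^p$ has mean at most $\mu r_i^p$ and lies in an interval of length at most $12A^{p-1}r_i^p$. Since $\sum_ir_i^{2p}\le R+1\le2R$, Hoeffding's inequality and (2) give

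$$\Pr\Big[\|s-u\|_p^p>\mu(R+1)+\frac{gR}2\Big]\le\exp\Big(-\frac{g^2R}{576A^{2p-2}}\Big)\le\exp\Big(-\frac{R}{20736k^2}\Big)\le d^{-4}.$$

With probability at least $1-d^{-2}>1/2$, this event occurs at the end of no round.

During a round, only one entry moves. Its state stays in $[-A-2,A+2]$ and its offline value stays in $[-2,2]$, so it contributes at most $(A+4)^p$. The same holds during the final return, where entries already returned contribute zero. By (2), after every item,

$$\|s-u\|_p^p\le\mu(R+1)+gR/2+(A+4)^p\le\theta^p.$$

**Conclusion.** Some choice of tapes makes the schedule feasible and also gives $X\le2n/k^2$. Since $d\le n/(k^2m)$, this choice gives $Y\le3n/(k^2m)\le n/2$. The policy makes at least $n/2$ writes, and the schedule makes at most $4n/(k^2m)$.

The block ends with $s=u=0$, so we can repeat the construction indefinitely. The ratio is at least $k^2m/8=\Omega(\varepsilon^{-2/p}\log d)$. ∎

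## Appendix B: Proof of Theorem 2

For $1\le j\le m$, let $r_j=L^{m-j}$ and $T_j=L^{p(j-1)}$. Then $T_jr_j^p=V:=L^{p(m-1)}$ for every $j$, and $D:=\sum_jT_j\le L^{pm}\le d$. Set $\theta^p=2^pmV$.

**The stream.** Time is divided into $n$ *ticks*. Entry $i\le D$ starts a *cycle* at ticks $i,i+D,i+2D,\dots$. A cycle consists of stages $1,\dots,m$, where stage $j$ lasts $T_j$ ticks. In the first tick of each stage $j\ge2$, a fresh fair coin decides whether the entry increases by $0$ or by $Lr_j$, in unit increments. Every tick ends with an item that changes nothing.

**The offline schedule.** On the last item of each tick, the schedule rewrites the entry whose cycle starts in that tick. It stores the value that the entry will have at the end of the cycle. This costs at most $n$ writes.

After the increment of stage $j$, the entry has at most $\sum_{j'>j}Lr_{j'}\le2r_j$ left to travel. The same bound holds in stage 1. At most $T_j$ entries are in stage $j$ at once. At the end of a tick we therefore have

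$$\|s-u\|_p^p\le\sum_jT_j(2r_j)^p=\theta^p.$$

Increments only reduce this error, so the schedule is feasible throughout.

**The policy.** Consider a stage $j\ge2$ of a cycle. Its coin is independent of the backup at the end of the preceding tick. With probability at least $1/2$, the entry's new value is thus at distance at least $Lr_j/2$ from that backup value.

In this event, either the policy writes the entry during the stage, or the entry contributes at least $T_j(Lr_j/2)^p=(L/2)^pV$ to the sum of $\|s-b\|_p^p$ over the ends of all ticks. That sum is at most $n(2C)^pmV$. So the second alternative occurs for at most $nm(4C/L)^p\le nm/8$ stages.

At least $n-D$ cycles finish. The expected number of writes is therefore at least

$$(n-D)\frac{m-1}2-\frac{nm}8\ \ge\ \frac{nm}8-\frac{Dm}4.$$

Letting $n\to\infty$ proves (a).

For (b), replace the last item of each tick by a sweep. The entry that starts its cycle moves up by $2r_1$ and back in unit steps. The schedule copies it when it equals its end-of-cycle value. This entry's error stays at most $2r_1$, and the sweep does not depend on the coins, so the analysis is unchanged. Rescaling and subdividing the steps gives any $\theta$ and $\alpha$. ∎

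## Appendix C: Proof of Theorem 3

**Proof of Lemma 1.** Let $\mathcal P=\{\pi':\mathrm{KL}(\pi'\|\pi)\le\kappa\}$. Let $B_+$ be the set of $b$ for which the safety inequality fails for some $\pi'\in\mathcal P$ and some $y>b$. Define $B_-$ in the same way with $y<b$. Both sets are open. They contain all sufficiently negative and all sufficiently positive $b$, respectively. Since $\mathbb R$ is connected, it suffices to show that they are disjoint.

Suppose that $b$ lies in both, with witnesses $(\pi_1,y_1)$ and $(\pi_2,y_2)$, where $y_2<b<y_1$. Then

$$\big(\mathbb E_{\pi_1}|U-y_1|^p\big)^{1/p}+\big(\mathbb E_{\pi_2}|U-y_2|^p\big)^{1/p}<(y_1-y_2)/\lambda. \tag{5}$$

Every $x$ satisfies $y_1-y_2\le|x-y_1|+|x-y_2|$.

For $p=1$, multiply this inequality by $\min\{\pi_1(x),\pi_2(x)\}$ and sum over $x$. By (5), $\sum_x\min\{\pi_1(x),\pi_2(x)\}<1/\lambda$. The total variation distance between $\pi_1$ and $\pi_2$ thus exceeds $\eta/\lambda$. But Pinsker's inequality bounds it by $2\sqrt{\kappa/2}=\eta/\sqrt2<\eta/\lambda$.

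For $p=2$, multiply by $\sqrt{\pi_1(x)\pi_2(x)}$ instead. By Cauchy–Schwarz and (5), $\sum_x\sqrt{\pi_1(x)\pi_2(x)}<1/\lambda$. Hence $\|\sqrt{\pi_1}-\sqrt{\pi_2}\|_2^2>2\eta/\lambda>\eta$. But $\|\sqrt{\pi'}-\sqrt\pi\|_2^2\le\mathrm{KL}(\pi'\|\pi)$ for every $\pi'$, so the left side is at most $4\kappa=\eta$. ∎

**Proof of Theorem 3.** Round an optimal schedule to the nearest grid points. The resulting *comparator* $u$ starts at $0$, makes at most $\mathrm{OPT}$ writes, and satisfies $\|s_t-u_t\|\le\lambda$. We let it move to $u_t$ when item $t$ arrives, before the policy's loop.

Stop the execution at any moment. Let $H$ be the sum of $\ell(b)$ over all accounts, open or closed. Let $H^*$ be the total charge evaluated at the comparator's values at the times of charging. By (1), $H$ grows at rate at least $\lambda^{3p}$ and $H^*$ at rate at most $\lambda^p$. Thus

$$H\ge\lambda^{2p}H^*. \tag{6}$$

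Consider one account, and put $Z=\mathbb E_\pi\exp(\ell(b)-\lambda^{2p}\ell(U))$. The closing condition keeps $\mathrm{KL}(\pi^\ell\|\pi)\le\kappa$, so $b$ is safe for $\pi^\ell$. Since $\ell$ is a nonnegative combination of functions $|x-y|^p$, we get $\ell(b)\le\lambda^p\,\mathbb E_{\pi^\ell}\ell(U)$. Therefore

$$-\ln Z=\mathrm{KL}(\pi^\ell\|\pi)+\lambda^{2p}\,\mathbb E_{\pi^\ell}\ell(U)-\ell(b)\ \ge\ \mathrm{KL}(\pi^\ell\|\pi)+\eta\,\ell(b).$$

The right side is nonnegative, and it is at least $\kappa$ when the account closes. Also $\ln(1-\gamma)\ge-\kappa/2$. Let $\pi_{\rm new}$ be the next distribution if the account is closed, and $\pi^\ell$ if it is open. For every $x$ in the support of $\pi$,

$$\ell(b)-\lambda^{2p}\ell(x)+\frac\kappa2\,\mathbf 1[\text{closed}]\ \le\ \ln\frac{\pi_{\rm new}(x)}{\pi(x)}. \tag{7}$$

Call an account *clean* if the comparator does not write its entry while it is open. At most $\mathrm{OPT}$ accounts are unclean. Each of them contributes at most $1+\kappa/2\le2$ to $H-\lambda^{2p}H^*+\kappa W/2$.

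Now take a maximal run of consecutive clean accounts of one entry. The comparator has a single value $x$ during the run, so (7) telescopes. The run contributes at most $\ln(1/\pi(x))$, where $\pi$ is its first distribution.

If the run begins with the entry's first account, then $\pi(x)=1$. Otherwise it begins when an unclean account closes. At that time $x$ is within $\lambda\le2$ of the entry's state. The distribution $\nu$ has at most $N=5d/\eta$ support points, so $\pi(x)\ge\gamma/N$.

Summing over all accounts and applying (6),

$$\frac\kappa2W\le H-\lambda^{2p}H^*+\frac\kappa2W\le\big(2+\ln(N/\gamma)\big)\,\mathrm{OPT}.$$

The theorem follows because $\kappa=\Theta(\varepsilon^{2/p})$ and $\ln(N/\gamma)=O(\log(2d/\varepsilon))$. ∎

## Appendix D: Proof of Theorem 4

For $2\le C<769$, apply Theorem 3 with $\varepsilon=1$. For $C\ge769$, we analyze the policy of §4.4 against an optimal schedule. Define $H$, $H^*$, and clean accounts as in Appendix C, and let $T$ be the total virtual time. By (1), $H\ge CT$ and $H^*\le T$.

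Write an account as $\ell(x)=\sum_\tau c_\tau|x-y_\tau|$ with $c_\tau>0$, and let $\omega=\sum_\tau c_\tau$ be its weight. Let $u$ denote the comparator's current value in the entry. A closed account is *accurate* if it is clean and $\ell(u)+\omega/d\le1/(8L)$.

For an accurate account with minimizer $y$, the triangle inequality gives $\omega|y-u|\le\ell(y)+\ell(u)\le2\ell(u)$ and $\omega|b-y|\ge\ell(b)-\ell(y)\ge1/2$. Hence

$$|y-u|+\frac2d\le\frac{|b-y|}{2L}. \tag{8}$$

**Potential.** For an entry at level $j$, let $h$ be the least integer in $[j,J]$ with $|b-u|\le r_h$, or $J$ if there is none. Define $\Phi=2h-j\in[0,2J]$, which is initially $0$. It changes in four ways.

- *Accurate up move.* By (8), $|b-u|\ge|b-y|/2>r_j$. So $h>j$, the move leaves $h$ unchanged, and $\Phi$ drops by 1.
- *Accurate down move.* If $j<J$, then $|b-y|\le2r_j$, and (8) gives $j\ge1$ and $|y-u|\le r_{j-1}$. If $j=J$, then every $y_\tau$ is within 1 of $u$, so $|y-u|\le1\le r_{J-1}$. In both cases $\Phi$ goes from at least $j$ to $j-1$.
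- *Any other move.* An up move raises $h$ by at most 1. So does a down move, since if $h<J$ then $|y-u|\le2r_j+r_h\le r_{h+1}$. Thus $\Phi$ rises by at most 3.
- *Comparator write.* $\Phi$ rises by at most $2J$.

Let $W'$ be the number of closed accounts that are not accurate. Summing over entries gives

$$W\le4W'+2J\cdot\mathrm{OPT}. \tag{9}$$

**Counting inaccurate accounts.** By (1), $\sum_iw_i/d\le1$. The sum of $\omega/d$ over all accounts is thus at most $T$, and

$$W'\le\mathrm{OPT}+8L(H^*+T)\le\mathrm{OPT}+16LT.$$

To bound $T$, note that the closed accounts contribute $W$ to $H$. At most $W+\mathrm{OPT}$ entries have had a closed account or a comparator write, and each of their open accounts contributes at most 1. In every other entry, the policy and the comparator have both stayed at $0$, so these entries contribute at most $H^*$ in total. Hence $CT\le H\le2W+\mathrm{OPT}+T$.

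Since $C-1=256L$, this gives $64LT\le(2W+\mathrm{OPT})/4$. Substituting into (9) yields

$$W\le(4J+9)\,\mathrm{OPT}=O(1+\log d/\log C)\cdot\mathrm{OPT}.\qquad∎$$
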